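# NEARLY LINEAR TIME APPROXIMATION SCHEMES FOR ROBUST TRUSS DESIGN WITH FREE JOINTS OR THICK NODE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize, in relative scale, the worst-case compliance of a truss of given volume. The loads may fill an ellipsoid of any dimension and include any number of further cases. This semidefinite program covers robust design, multi-load design, and maximization of the fundamental frequency with prescribed nodal masses. For $N$ points in a fixed dimension, with supports that prevent rigid motion, we give a randomized algorithm with relative error $\delta$. Its arithmetic cost is linear in $N$ plus the number of nonzero load entries, up to a polynomial in $1/\delta$ and in the logarithms of the input size and of the spread of the points. It applies when joints may be added anywhere. It also applies without new joints when the points form a thick set, such as a square grid, and any two may be joined. Both results follow from a general theorem in which ellipsoidal rounding is replaced by rounding with a sparse linear image of a cube.

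**Key words.** convex optimization, relative scale, semidefinite programming, truss topology design, preconditioning

**AMS subject classifications.** 62K05, 68Q25, 74P05, 90C06, 90C22, 90C25

## 1. Introduction.

Nesterov [16, 17] and Richtárik [19] minimize a sublinear function in relative scale by rounding its subdifferential with an ellipsoid and then running a gradient scheme. Their motivating application, and the subject of all experiments in [19], is the design of a truss for one load. With $n$ degrees of freedom and $m$ candidate bars, the fastest method of [19] takes $O(\sqrt{n\ln m}\,(\delta^{-1}+\ln\ln n))$ iterations to reach relative error $\delta$. The factor $\sqrt n$ comes from the rounding, and no better ellipsoid exists even for a square grid (Remark 1).

A truss designed for one load may collapse under a small load in another direction. Ben-Tal and Nemirovski [2] therefore proposed minimizing the worst compliance over an ellipsoid of loads. This is a semidefinite program, as is design for the fundamental frequency [18]. General interior-point methods [6] work with dense matrices of order $n$. Adaptive selection of bars [4, 24] is effective in practice, but we know of no published subquadratic guarantee for these problems.

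There are two obstacles. First, evaluating a design means solving its stiffness equations, and for general trusses these are as hard as arbitrary linear systems [13]. The faster solvers of [3, 12] assume bounded stiffness ratios, which optimal designs need not have. Second, with of order $n$ independent loads, the displacements alone form a dense matrix with of order $n^2$ entries. The program is also of covering type, whereas the fast positive semidefinite solvers discussed in [7] treat packing problems.

**Contribution.** We replace the ellipsoid by a *cube rounding* and prove that it removes both obstacles.

* Given a cube rounding of quality $\rho$, any design can be reinforced with an $O(\delta)$ fraction of extra material so that an explicit preconditioner gives condition number $\rho^2/\delta$ (Lemmas 2 and 3).
* Given such a rounding, a randomized method solves the semidefinite design problem in time linear in the size of the data and the rounding, times a polynomial in $\rho$, $1/\delta$ and logarithms (Theorem 7).
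* For trusses on thick node sets, a sparse rounding of polylogarithmic quality can be built in nearly linear time (Proposition 12).

Together these give the approximation schemes of Theorem 14, for thick node sets and for free joints, in any fixed dimension and with supports that prevent rigid motion. The second setting is the robust version of Michell's problem [14].

Several ingredients are borrowed. Gradient descent in $\ell_\infty$ through a bounded projection is due to Kelner, Lee, Orecchia and Sidford [10]. The related preconditioning of Sherman [22] gives nearly linear algorithms for geometric transportation [5, 11]. Our telescoping sum in Section 6.3 resembles the oblivious routing of [20]. Reinforcement is the iteration of Rubio de Francia [21] from the theory of weighted inequalities. Random projections of implicit matrices are used in [1, 23], and smoothing by traces of powers in [15]. The logarithmic drift of rotations under bounded strain goes back to John [8].

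**Contents.** Section 2 states the problem. Section 3 introduces cube roundings and reinforcement. Section 4 treats average compliance, and Section 5 uses it to treat the worst case. Section 6 applies the results to trusses. Section 7 compares complexities.

**Notation.** We write $|\cdot|$ for the Euclidean norm and its operator norm, $\Delta_m$ for the unit simplex, $\mathbf 1$ for the all-ones vector, and $\operatorname{nnz}$ for the number of nonzero entries. If $Y$ has rows $Y_i$, then $\|Y\|_p$ is the $\ell_p$ norm of $(|Y_i|)_i$. The *weight* of a row is the sum of the absolute values of its entries. Arithmetic operations, rounding, elementary functions and Gaussian samples have unit cost. Throughout, $0<\delta\le1/3$.

## 2. The design problem.

Let $A\in\mathbf R^{m\times n}$ have rank $n$ and rows $a_1,\dots,a_m$. A *design* is a vector $t\in\mathbf R^m_+$. Put $T=\operatorname{Diag}(t)$ and $K(t)=A^TTA$. The *compliance* under a load $f\in\mathbf R^n$ is

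$$c(t,f)=\sup_u\{2\langle f,u\rangle-\langle K(t)u,u\rangle\}.\tag{2.1}$$

For $t>0$,

$$c(t,f)=\langle f,K(t)^{-1}f\rangle=\min\Big\{\sum_i y_i^2/t_i:\ A^Ty=f\Big\}.\tag{2.2}$$

Let $Q=[Q_0,\dots,Q_k]$ be a matrix of nonzero columns in $\mathbf R^n$, divided into blocks. We allow $k=0$ or an empty $Q_0$, but not both. Our problem is

$$(P)\qquad\boxed{\varphi^*=\inf_{t\in\Delta_m}\varphi(t),\qquad \varphi(t)=\max\Big\{\sup_{|z|\le1}c(t,Q_0z),\ \max_{1\le l\le k}\sum_{f\text{ column of }Q_l}c(t,f)\Big\}.}$$

A design $t\in\Delta_m$ is a *$\delta$-approximate solution* if $\varphi(t)\le(1+\delta)\varphi^*$. Mixing with $\mathbf 1/m$ shows that the infimum may be taken over positive designs.

*Example 1.* Let $\mathcal P\subset\mathbf R^d$ be a finite set of nodes and $\mathcal S\subset\mathcal P$ a set of supports. Identify $\mathbf R^n$ with the displacement fields $u:\mathcal P\to\mathbf R^d$ that vanish on $\mathcal S$. Each candidate bar $xy$ gives one row of $A$, its *strain*

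$$\varepsilon_{xy}(u)=\frac{\langle u(x)-u(y),x-y\rangle}{|x-y|^2}.$$

Then $t$ lists the bar volumes and $K(t)$ is the stiffness matrix. The block $Q_0$ describes an ellipsoid of loads. Each other block describes a load case or a weighted average of load cases. If $Q_0Q_0^T$ is a diagonal matrix of nodal masses, the first term of $\varphi$ is the inverse square of the fundamental angular frequency, with the mass of the bars neglected.

*Example 2.* In statistics, $Q_0=I$ alone gives E-optimal design and $Q_1=I$ alone gives A-optimal design.

For $t>0$ define the block-diagonal matrix

$$C(t)=\operatorname{Diag}\big(Q_0^TK(t)^{-1}Q_0,\ \operatorname{tr}Q_1^TK(t)^{-1}Q_1,\ \dots,\ \operatorname{tr}Q_k^TK(t)^{-1}Q_k\big).$$

Then $\varphi(t)=\lambda_{\max}(C(t))$. Matrix inversion is convex and decreasing in the semidefinite order. Hence $C$ is convex in that order, and

$$t\ge\alpha t'>0\quad\Longrightarrow\quad C(t)\preceq C(t')/\alpha.\tag{2.3}$$

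## 3. Cube rounding and key inequalities.

**DEFINITION 1.** *A* cube rounding *of $A$ of quality $\rho$ is a pair of matrices $G,J$ such that $GJA=I$, the rows of $J$ have weight at most $1$, and the rows of $AG$ have weight at most $\rho$. Its* size *is*

$$S_0=m+\operatorname{nnz}(A)+\operatorname{nnz}(G)+\operatorname{nnz}(J)+\operatorname{nnz}(AG).$$

If $\mathcal Z$ is the image of the $\ell_\infty$ unit ball under $G$, then $\mathcal Z/\rho\subseteq\{u:\|Au\|_\infty\le1\}\subseteq\mathcal Z$. The matrix $JA$ selects a preimage in the cube linearly.

Fix a rounding, and put

$$R=(GJ)^T,\qquad \Pi=AGJ,\qquad B=\operatorname{abs}(AG)\operatorname{abs}(J),$$

where abs acts entrywise. Then $A^TR=I$, $\Pi^T=RA^T$ and $\Pi^2=\Pi$. Moreover, $\operatorname{abs}(\Pi)\le B$, and the rows of $B$ have weight at most $\rho$. In particular $\rho\ge1$, and for matrices with any number of columns

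$$\|\Pi U\|_\infty\le\rho\|U\|_\infty,\qquad\|\Pi^TY\|_1\le\rho\|Y\|_1.\tag{3.1}$$

We keep $R,\Pi,B$ in factored form. Multiplying a vector by any of them, or by a transpose, costs $O(S_0)$.

### 3.1. Regular designs.

Call $t$ *regular* if $t>0$ and $B^Tt\le(\rho/\delta)t$. Regular designs are closed under addition and positive scaling.

**LEMMA 2.** *Let $t$ be regular and $K=K(t)$. Then*

$$K^{-1}\preceq R^TT^{-1}R\preceq(\rho^2/\delta)K^{-1}.\tag{3.2}$$

*For $0<\beta\le1/2$ there is a symmetric matrix $H$ with $(1-\beta)K^{-1}\preceq H\preceq K^{-1}$ that can be applied to a vector in $O(S_0\rho^2\delta^{-1}\ln(1/\beta))$ operations.*

*Proof.* Since $A^TRf=f$, the left inequality follows from (2.2). By Cauchy–Schwarz and regularity,

$$\sum_it_i(\Pi z)_i^2\le\rho\sum_{i,j}t_iB_{ij}z_j^2\le\frac{\rho^2}{\delta}\sum_jt_jz_j^2.$$

So $T^{1/2}\Pi T^{-1/2}$ and its transpose have squared norm at most $\rho^2/\delta$. Let $y$ attain the minimum in (2.2). Then $Rf=\Pi^Ty$, and

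$$|T^{-1/2}Rf|^2\le(\rho^2/\delta)|T^{-1/2}y|^2=(\rho^2/\delta)\langle f,K^{-1}f\rangle.$$

This proves (3.2). Now put $H_0=\delta\rho^{-2}R^TT^{-1}R$ and $H=\sum_{j=0}^{h-1}(I-H_0K)^jH_0$. Then

$$K^{1/2}HK^{1/2}=I-(I-K^{1/2}H_0K^{1/2})^h,$$

so $h=\lceil\rho^2\delta^{-1}\ln(1/\beta)\rceil$ suffices. ∎

### 3.2. Reinforcement.

A little extra material makes any design regular.

**LEMMA 3.** *Given $s\in\Delta_m$, one can compute in $O(S_0\ln 2m)$ operations a regular design $s^+\ge s$ with $\|s^+\|_1\le1+3\delta$.*

*Proof.* The nonnegative matrix $F=(\delta/\rho)B^T$ satisfies $\|Fv\|_1\le\delta\|v\|_1$. Put

$$s'=s+\delta\mathbf 1/m,\qquad h=\lceil\log_22m\rceil,\qquad s^+=\sum_{j=0}^hF^js'.$$

Then $\|s^+\|_1\le(1+\delta)/(1-\delta)\le1+3\delta$. Also $\|F^{h+1}s'\|_1\le2\delta^{h+1}\le\delta/m$, so $F^{h+1}s'\le s'$. Therefore $Fs^+=s^+-s'+F^{h+1}s'\le s^+$. ∎

Write $\mathsf{Reg}(s)=s^+/\|s^+\|_1$. This is a regular point of $\Delta_m$, and

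$$\mathsf{Reg}(s)\ge e^{-3\delta}s.\tag{3.3}$$

## 4. An algorithm for average compliance.

Let $\hat Q\ne0$ be a matrix with $n$ rows, available only through products $\hat Qv$. In this section we minimize $\operatorname{tr}\hat Q^TK(t)^{-1}\hat Q$. Define

$$W=\min\{\|Y\|_1:\ A^TY=\hat Q\},$$

and let $Y^*$ be a minimizer. By (2.2) and Cauchy–Schwarz, every positive $t\in\Delta_m$ satisfies

$$\operatorname{tr}\hat Q^TK(t)^{-1}\hat Q=\min_{A^TY=\hat Q}\sum_i|Y_i|^2/t_i\ge W^2.\tag{4.1}$$

### 4.1. Implicit iterates.

Replacing $\hat Q$ by a few random loads is not enough, because a design optimized for those loads may be unable to carry the others. We instead run a gradient method on the full matrix problem without forming its iterates. Its only nonlinear operation is to rescale rows according to their lengths, and lengths can be estimated.

**LEMMA 4** (Johnson and Lindenstrauss [9], Gaussian form). *Let $Y$ have $r$ rows and let $0<\beta,\gamma\le1/2$. Let $\Xi$ have independent standard Gaussian entries and $h$ columns, where $h$ is a sufficiently large constant multiple of $\beta^{-2}\ln(r/\gamma)$. With probability at least $1-\gamma$, each row of $Y\Xi/\sqrt h$ has length within a factor $e^{\pm\beta}$ of that of the corresponding row of $Y$.*

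Put $p=2+\lceil\delta^{-1}\ln2m\rceil$, so that $m^{1/p}\le e^\delta\le2$. The gradient of $\frac12\|\cdot\|_p^2$ at $V$ is

$$Y=\operatorname{Diag}(\omega(V))V,\qquad\omega_i(V)=(|V_i|/\|V\|_p)^{p-2},\qquad\omega(0)=0.$$

The second derivative in direction $U$ is at most $(p-1)\sum_i\omega_i|U_i|^2$. Hölder's inequality therefore gives

$$\langle Y,V\rangle=\|V\|_p^2,\qquad\|Y\|_1\le e^\delta\|V\|_p,\tag{4.2}$$

$$\tfrac12\|V+U\|_p^2\le\tfrac12\|V\|_p^2+\langle Y,U\rangle+\tfrac p2\|U\|_p^2.\tag{4.3}$$

**Algorithm 1 (Average)** Implicit gradient scheme.

1. **Input:** $\hat Q$. Set $Z=0$.
2. **Repeat** Steps 3–6, $\lfloor128p\rho^2/\delta^2\rfloor+1$ times.
3. Set $V=\Pi Z$. Find $w$ with $|w_i-\omega_i(V)|\le\delta\omega_i(V)/(16\rho)$.
4. Set $\Gamma=\Pi^T\operatorname{Diag}(w)V-R\hat Q$ and $Y'=\operatorname{Diag}(w)V-\Gamma$.
5. Find $y,g$ with $|Y'_i|\le y_i\le e^\delta|Y'_i|$ and $|\Gamma_i|\le g_i\le2|\Gamma_i|$.
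6. Replace $Z$ by $Z-\alpha U$, where $\alpha=\|g\|_1/(32p\rho^2)$ and $U_i=\Gamma_i/g_i$ (zero if $g_i=0$).
7. **Output:** $s=y/\|y\|_1$, for the vector $y$ of least norm $\|y\|_1$ encountered.

Only the vectors $w,g,y$ are stored. In iteration $j$, the product of $V$, $\Gamma$ or $Y'$ with a vector $v$ is obtained by computing $R\hat Qv$ and replaying the earlier iterations on this one column. This costs one product with $\hat Q$ and $O(jS_0)$ further operations. Steps 3 and 5 use Lemma 4 with fresh random vectors each time.

### 4.2. Analysis.

**PROPOSITION 5.** *With probability at least $1-\gamma$, the output $s$ of Algorithm 1 satisfies*

$$\operatorname{tr}\hat Q^TK(t)^{-1}\hat Q\le e^{10\delta}W^2\qquad\text{for all positive }t\ge s.$$

*The algorithm uses $h$ products with $\hat Q$ and $hS_0$ other operations, apart from sampling the vectors multiplied, where $h$ is polynomial in $\rho$, $1/\delta$ and $\ln(m/\gamma)$.*

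*Proof.* Accuracy $\beta=\delta/(64p\rho)$ in Lemma 4 suffices for Steps 3 and 5. A union bound gives the stated cost and probability. Assume that all estimates are correct.

Consider

$$\psi(Z)=\tfrac12\|\Pi Z\|_p^2-\langle R\hat Q,Z\rangle,\qquad\nabla\psi(Z)=\Pi^TY-R\hat Q,$$

where $V=\Pi Z$ and $Y=\operatorname{Diag}(\omega(V))V$. Since $R\hat Q=\Pi^TY^*$, we have $\langle R\hat Q,Z\rangle=\langle Y^*,V\rangle\le W\|V\|_p$. Hence $\psi\ge-W^2/2$.

If $\psi(Z)\le0$, then $\|V\|_p\le2W$ and $\|Y\|_1\le4W$. By (3.1) and Step 3,

$$\|\Gamma-\nabla\psi(Z)\|_1\le\delta W/4.\tag{4.4}$$

Suppose in addition that $\|\Gamma\|_1\ge\delta W$. We have $\|U\|_\infty\le1$ and $\langle\Gamma,U\rangle\ge\|\Gamma\|_1/2$, so $\langle\nabla\psi(Z),U\rangle\ge\|\Gamma\|_1/4$. Also $\|\Pi U\|_p\le2\rho$. By (4.3),

$$\psi(Z-\alpha U)-\psi(Z)\le-\frac\alpha4\|\Gamma\|_1+2p\rho^2\alpha^2\le-\frac{\|\Gamma\|_1^2}{256p\rho^2}.$$

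Since $\psi(0)=0$, some iteration therefore has both $\psi(Z)\le0$ and $\|\Gamma\|_1<\delta W$. In that iteration, $\Pi V=V$, (4.2) and (4.4) give

$$\|V\|_p^2=\langle\Pi^TY,V\rangle=\langle\nabla\psi(Z),V\rangle+\langle Y^*,V\rangle\le(1+\tfrac54\delta)W\|V\|_p.$$

Consequently

$$\|Y'\|_1\le(1+\tfrac\delta{16})e^\delta(1+\tfrac54\delta)W+\delta W\le e^{4\delta}W.$$

The vector selected in Step 7 thus has $\|y\|_1\le e^{5\delta}W$.

In every iteration $A^TY'=\hat Q$, because $A^T\Pi^T=A^T$ and $A^TR=I$. For the selected iteration and any positive $t\ge s$, (2.2) gives

$$\operatorname{tr}\hat Q^TK(t)^{-1}\hat Q\le\sum_iy_i^2/t_i\le\|y\|_1^2\le e^{10\delta}W^2.\qquad∎$$

## 5. An algorithm for worst-case compliance.

### 5.1. Smoothing.

Let $\nu$ be the order of $C(t)$, and let $q$ be the least odd integer with $q\ge3+\delta^{-1}\ln\nu$. Let $\Phi$ be the Schatten $q$-norm. On positive semidefinite matrices it is monotone, and

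$$\lambda_{\max}(C)\le\Phi(C)=(\operatorname{tr}C^q)^{1/q}\le e^\delta\lambda_{\max}(C).$$

Each iteration weights the loads according to how badly the current design carries them. It then moves toward a design that is good for this weighted average.

**Algorithm 2 (Worst)** Reinforced averaging scheme.

1. **Input:** $Q$. Set $\eta=\delta^3/(8q)$ and $t=\mathsf{Reg}(\mathbf 1/m)$.
2. **Repeat** Steps 3–6, $\lceil4\ln(4m)/(\eta\delta)\rceil$ times.
3. Construct $\tilde C=\operatorname{Diag}(\tilde C_0,\tilde c_1,\dots,\tilde c_k)$ with $C(t)\preceq\tilde C\preceq e^{\eta\delta/4}C(t)$.
4. Set $\hat Q=[Q_0\tilde C_0^{(q-1)/2},\ \tilde c_1^{(q-1)/2}Q_1,\ \dots,\ \tilde c_k^{(q-1)/2}Q_k]$.
5. Set $s=(1-\delta)\mathsf{Reg}(\mathsf{Average}(\hat Q))+\delta t$.
6. Replace $t$ by $t'=(1-\eta)t+\eta s$.
7. **Output:** $t$.

The matrices $\tilde C_0$ and $\hat Q$ are kept implicit. Every iterate is a regular point of $\Delta_m$.

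**LEMMA 6.** *Assume that the random estimates are correct. If $\Phi(C(t))\ge e^{18\delta}\varphi^*$, then $\Phi(C(t'))\le e^{-\eta\delta/4}\Phi(C(t))$.*

*Proof.* Put $\tilde\Phi=\Phi(\tilde C)$. For every positive design $v$,

$$\operatorname{tr}\hat Q^TK(v)^{-1}\hat Q=\operatorname{tr}\tilde C^{q-1}C(v).$$

Thus (4.1) and Hölder's inequality give $W^2\le\varphi^*\operatorname{tr}\tilde C^{q-1}\le e^\delta\varphi^*\tilde\Phi^{q-1}$.

By (3.3), $s\ge e^{-5\delta}\mathsf{Average}(\hat Q)$. Proposition 5 and the hypothesis now yield

$$\operatorname{tr}\tilde C^{q-1}C(s)\le e^{16\delta}\varphi^*\tilde\Phi^{q-1}\le e^{-2\delta}\tilde\Phi^q\le(1-\delta)\tilde\Phi^q.$$

Let $D=C(s)-\tilde C$. Since $s\ge\delta t$, we have $C(s)\preceq\tilde C/\delta$, and hence $\Phi(D)\le2\tilde\Phi/\delta$.

Convexity gives $C(t')\preceq\tilde C+\eta D$. Expand $\operatorname{tr}(\tilde C+\eta D)^q$, and bound each term with at least two factors $D$ by Hölder's inequality for Schatten norms. With $x=2\eta/\delta$, so that $qx=\delta^2/4$, we get

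$$\frac{\Phi(C(t'))^q}{\tilde\Phi^q}\le1-q\eta\delta+\big[(1+x)^q-1-qx\big]\le1-q\eta\delta+(qx)^2=1-\frac{q\eta\delta}2.$$

So $\Phi(C(t'))\le e^{-\eta\delta/2}\tilde\Phi$. Step 3 completes the proof. ∎

### 5.2. The main result.

**THEOREM 7.** *Suppose a cube rounding of $A$ of quality $\rho$ and size $S_0$ is given. Let $S=S_0+\operatorname{nnz}(Q)$ and $0<\gamma\le1/2$. With probability at least $1-\gamma$, Algorithm 2, run with $\delta/40$ in place of $\delta$, returns a $\delta$-approximate solution of $(P)$. It takes*

$$S\cdot\operatorname{poly}\big(\rho,\ 1/\delta,\ \ln(S/\gamma)\big)$$

*operations, where the polynomial is universal.*

*Proof.* We analyze the algorithm with parameter $\delta$. By (2.3) and (3.3), initially $\Phi(C(t))\le e^{4\delta}m\varphi^*\le4m\varphi^*$. By Lemma 6, the bound

$$\Phi(C(t))\le e^{19\delta}\varphi^*$$

is reached within the prescribed number of iterations. It then persists. Above $e^{18\delta}\varphi^*$ the value decreases, and below that level it grows by a factor of at most $(1-\eta)^{-1}\le e^\delta$, because $t'\ge(1-\eta)t$. Replacing $\delta$ by $\delta/40$ gives the accuracy claim.

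It remains to implement Step 3. Let $\beta$ be a small constant multiple of $\eta\delta$. Since $t$ is regular, Lemma 2 provides $H$, and we take $\tilde C_0=Q_0^THQ_0/(1-\beta)$.

For the scalar blocks, note that $(1-\beta)^2K^{-1}\preceq HKH\preceq K^{-1}$. The squared row lengths of

$$[Q_1,\dots,Q_k]^THA^TT^{1/2}$$

therefore approximate the compliances of all columns at once. Estimate them by Lemma 4, sum them within blocks, and multiply by $1+O(\beta)$ to obtain the $\tilde c_l$.

A product with $\hat Q$ takes $O(q)$ products with $H$, $Q$ and $Q^T$. The cost bound follows from Lemmas 2–4 and Proposition 5, with a union bound over the iterations. ∎

## 6. Applications to trusses.

We now work in the setting of Example 1, with $d\ge2$ fixed. A *rigid motion* is an affine field with skew-symmetric linear part. Its strains are zero. We assume that no nonzero rigid motion vanishes on $\mathcal S$.

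The *spread* of a finite set is its diameter divided by its least distance. For a set $\mathcal Y$, let $\|u\|_{\mathcal Y}$ be the largest absolute strain between two of its points. Write $\mathcal B(x,r)$ for a closed Euclidean ball.

**DEFINITION 8.** *The set $\mathcal P$ is $\kappa$-thick if, whenever $x\in\mathcal P$ and $\operatorname{dist}(x,\mathcal P\setminus\{x\})\le r\le\operatorname{diam}\mathcal P$, the convex hull of $\mathcal P\cap\mathcal B(x,\kappa r)$ contains a ball of radius $r/\kappa$.*

Uniform grids in boxes of bounded aspect ratio are thick, and so are the graded sets of Section 6.4. Constants in $O(\cdot)$ and $\lesssim$ may depend on $d$ and $\kappa$.

In Sections 6.1–6.3, $\mathcal P$ is $\kappa$-thick and has $N$ nodes. Scale it so that its least distance is $8$. Let $r_j=2^j$, and let $L$ be the least integer with $r_L>\operatorname{diam}\mathcal P$. For $0\le j\le L$, choose a maximal subset $\mathcal X_j$ with pairwise distances at least $r_j$. Then $\mathcal X_0=\mathcal P$, and $\mathcal X_L$ is one point. These sets and their neighbor lists take $NL^{O(1)}$ operations to construct, by sorting into grid cells. Note that $\ln N\lesssim L$.

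### 6.1. Rigidity estimates.

An *$r$-simplex* is a simplex with diameter $\lesssim r$ and inradius $\gtrsim r$.

**LEMMA 9.** *Let $\sigma$ be the vertex set of an $r$-simplex, and let $y$ lie within $O(r)$ of it. Let $\ell$ be the affine interpolant of $u$ on $\sigma$, with linear part $M$. If $\|u\|_{\sigma\cup\{y\}}\le1$, then $|M+M^T|\lesssim1$ and $|u(y)-\ell(y)|\lesssim r$.*

*Proof.* Every edge vector $v$ satisfies $|\langle Mv,v\rangle|\le|v|^2$. Polarization in a basis of edges at one vertex gives the first bound. The field $w=u-\ell$ then has strains $O(1)$ on $\sigma\cup\{y\}$ and vanishes on $\sigma$. Hence $|\langle w(y),y-x\rangle|\lesssim r^2$ for $x\in\sigma$. Subtracting gives $|\langle w(y),v\rangle|\lesssim r^2$ for every edge vector $v$, which proves the second bound. ∎

In particular, if $\sigma,\sigma'$ are $r$-simplices at distance $O(r)$, their interpolants satisfy

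$$|M-M'|\lesssim\|u\|_{\sigma\cup\sigma'}.\tag{6.1}$$

Call level $j$ *active* for a node $x$ if $r_j\ge\operatorname{dist}(x,\mathcal P\setminus\{x\})$. Let $z\in\mathcal X_j$ be nearest to $x$. Starting from $z$, choose points of $\mathcal P\cap\mathcal B(z,(\kappa+1)r_j)$, each farthest from the affine hull of its predecessors. At an active level, thickness makes each of these $d$ distances at least $r_j/(2\kappa)$. This gives an $r_j$-simplex $\sigma_j(x)$, which we compute once for each $z$.

Let $M_j(x)$ be the linear part of the interpolant of $u$ on $\sigma_j(x)$. Let $\mathcal Y(x)$ consist of $x$ and all its active simplices, so that it has $O(L)$ nodes. For distinct nodes $x,y$ and any level with $r_j\ge|x-y|$,

$$|u(y)-u(x)-M_j(x)(y-x)|\lesssim|x-y|\Big(1+\ln\frac{r_j}{|x-y|}\Big)\|u\|_{\mathcal Y(x)\cup\{y\}}.\tag{6.2}$$

For the least such level this is Lemma 9, applied at $x$ and at $y$. Each further level adds one term bounded by (6.1).

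We record two consequences. First, $M(u):=M_L(x)$ does not depend on $x$. If $\|u\|_{\mathcal P}=0$, then $u$ is a rigid motion by (6.2) and Lemma 9.

Second, let $\|u\|_{\mathcal P}\le1$. For every ball of radius $\tau$ there is a skew-symmetric $\Omega$ such that

$$|u(x)-u(y)-\Omega(x-y)|\lesssim|x-y|\Big(1+\ln\frac{2\tau}{|x-y|}\Big)\tag{6.3}$$

for all distinct nodes $x,y$ in the ball. Indeed, suppose the ball contains two nodes, and take the least $j$ with $r_j\ge\min\{2\tau,\operatorname{diam}\mathcal P\}$. This level is active for all nodes in the ball. By (6.1) and Lemma 9, their matrices $M_j(x)$ are within $O(1)$ of one skew-symmetric matrix.

### 6.2. Discarding bars.

The next lemma turns a bound on strains into a comparison for all loads.

**LEMMA 10.** *Let $(A,Q)$ and $(A',Q')$ be data for $(P)$ with corresponding blocks, where $A'$ may have any rank. Suppose that a linear map $F$ satisfies $F^TQ'=Q$ and $\|A'Fu\|_\infty\le\alpha\|Au\|_\infty$ for all $u$. Then $\varphi^*(A,Q)\le\alpha^2\varphi^*(A',Q')$.*

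*Proof.* By linear programming duality, row $i$ of $A'F$ equals $\sum_j\lambda_{ij}a_j$ with $\sum_j|\lambda_{ij}|\le\alpha$. Given a design $t'$ of volume one, choose $t\in\Delta_m$ with $t_j\ge\alpha^{-1}\sum_it'_i|\lambda_{ij}|$. Cauchy–Schwarz gives $F^TK'(t')F\preceq\alpha^2K(t)$. By (2.1), $c(t,F^Tf')\le\alpha^2c'(t',f')$ for every load $f'$. ∎

**LEMMA 11.** *One can construct a set $E(\delta)$ of $O(NL\delta^{-2d})$ bars, in $N\delta^{-2d}\operatorname{poly}(L,\ln(1/\delta))$ operations, such that every field satisfies*

$$\|u\|_{\mathcal P}\le(1+\delta)\max_{xy\in E(\delta)}|\varepsilon_{xy}(u)|.$$

*Proof.* Let $\eta$ be a small constant multiple of $\delta^2$. For each $j$, take all pairs of $\mathcal X_j$ at distance at most $4r_j/\eta$. A packing argument gives the count.

Let $\|u\|_{\mathcal P}=1$, and consider a bar $xy$ of length $\ell$. If $\eta\ell<1$, it was taken at level $0$. Otherwise choose $j$ with $r_j\le\eta\ell<2r_j$, and choose $x',y'\in\mathcal X_j$ within $r_j$ of $x,y$. The bar $x'y'$ was taken.

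Apply (6.3) on $\mathcal B(x,2\ell)$ and subtract the rotation. Then

$$|u(x)-u(y)|\lesssim\ell,\qquad|u(x)-u(x')|+|u(y)-u(y')|\lesssim\ell\eta\ln(1/\eta).$$

So the strains of $xy$ and $x'y'$ differ by $O(\eta\ln(1/\eta))\le\delta/2$. ∎

In particular, any bar set containing $E(\delta)$ has a strain matrix of full column rank.

### 6.3. Rounding the strain matrix.

**PROPOSITION 12.** *In $NL^{O(1)}$ operations one can construct a set $E_0$ of $O(NL^3)$ bars with the following property. If a set of $m$ bars contains $E_0$ and its strain matrix $A$ has full column rank, then $A$ has a cube rounding of quality $O(L^3)$. Its size and construction cost are $(m+N)L^{O(1)}$.*

*Proof. A telescoping sum.* For $z\in\mathcal X_j$ and $x\in\mathcal P$, put

$$\theta_{j,z}(x)=\frac{(2r_j-|x-z|)_+}{\sum_{z'\in\mathcal X_j}(2r_j-|x-z'|)_+}.$$

At each level these functions sum to one and are $O(1/r_j)$-Lipschitz on $\mathcal P$. Only $O(1)$ of them are nonzero at any node.

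Let the *marker* $\mu_{j,z}$ be a support within $2r_j$ of $z$ if there is one, and $z$ otherwise. For a field vanishing on $\mathcal S$, put $u_j=\sum_z\theta_{j,z}u(\mu_{j,z})$. Then $u_0=u$ and $u_L=0$, so

$$u=\sum_{j=1}^L\sum_{z,z'}\theta_{j-1,z}\theta_{j,z'}\big(u(\mu_{j-1,z})-u(\mu_{j,z'})\big).$$

Discard the terms whose product of weights is identically zero, and those whose two markers are both supports. Index the remaining $O(NL)$ terms by $\iota$, with product of weights $\theta_\iota$, markers $x_\iota,y_\iota$, and scale $r_\iota=r_j$. Each $\theta_\iota$ vanishes on $\mathcal S$, since otherwise both markers would be supports. We obtain

$$u=\sum_\iota r_\iota\theta_\iota c_\iota(u)+M(u)\zeta,\tag{6.4}$$

where

$$c_\iota(u)=\frac{u(x_\iota)-u(y_\iota)-M(u)(x_\iota-y_\iota)}{r_\iota},\qquad\zeta=\sum_\iota\theta_\iota\,(x_\iota-y_\iota).$$

*Local terms.* Put $\mathcal Y_\iota=\mathcal Y(x_\iota)\cup\{y_\iota\}$. By (6.2), $|c_\iota(u)|\lesssim L\|u\|_{\mathcal Y_\iota}$ for every field on this set. By duality, each coordinate of $c_\iota$ is a combination of weight $O(L)$ of the $O(L^2)$ strains in $\mathcal Y_\iota$. The combination of least Euclidean norm therefore has weight $O(L^2)$, and it takes $L^{O(1)}$ operations to compute.

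Let $E_0$ consist of all pairs in the sets $\mathcal Y_\iota$. Let the computed combinations be the rows of $J_1$. The corresponding columns of $G_1$ are the functions $r_\iota\theta_\iota$ times the coordinate vectors of $\mathbf R^d$.

Each such column has strains $O(1)$, and only $O(L)$ columns are nonzero at the ends of a given bar. Hence the rows of $AG_1$ have $O(L)$ nonzero entries and weight $O(L)$. The rows of $AG_1J_1$ have $O(L^3)$ nonzero entries and weight $O(L^3)$.

*The remaining term.* The fields $M\zeta$, for $M\in\mathbf R^{d\times d}$, form a space of dimension at most $d^2$ on which $A$ is injective. Apply Gaussian elimination with partial pivoting to the strains of a basis. This finds rows $i_1,i_2,\dots$ and a basis $v_1,v_2,\dots$ dual to them, with $\|Av_l\|_\infty\lesssim1$. By (6.4),

$$M(u)\zeta=\sum_lv_l\,\big((I-AG_1J_1)Au\big)_{i_l}.$$

Let $G_2$ have columns $v_l$, and let $J_2$ consist of the rows $i_l$ of $I-AG_1J_1$. Then $(G_1J_1+G_2J_2)A=I$. For a sufficiently large constant $b$, the required rounding is

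$$G=[bL^2G_1,\ bL^3G_2],\qquad J=\begin{bmatrix}J_1/(bL^2)\\J_2/(bL^3)\end{bmatrix}.\qquad∎$$

*Remark 1.* Ellipsoids cannot achieve this quality. Take the grid $\{0,\dots,h-1\}^2$ with all bars and with its left column supported. Move each node with two odd coordinates horizontally by $\pm1$. Every choice of signs has $\|Au\|_\infty\le1$, while each single displacement has $\|Au\|_\infty=1$. If a Euclidean norm satisfies $\|u\|\le\|Au\|_\infty\le\rho\|u\|$, averaging $\|u\|^2$ over the signs gives $\rho\ge\lfloor h/2\rfloor$.

### 6.4. Free joints.

Let $\mathcal T$ be an arbitrary set of $N\ge2$ *terminals*, with least distance $1$ and diameter $\Lambda$. Assume that it contains the origin. Fix a small $\eta>0$, and put

$$b(x)=\max\{1,\operatorname{dist}(x,\mathcal T)\},\qquad k_0=\lceil1/\eta\rceil,\qquad\bar r=2^{k_0+5}\Lambda.$$

Start with the cube of side $\bar r$ centered at the origin. Subdivide it dyadically into half-open cells, stopping at a cell when its side is at most $\eta^2b(\text{center})$. Since $b$ is $1$-Lipschitz, a final cell has side comparable to $\eta^2b(y)$ at each of its points $y$. It contains at most one terminal. Take that terminal as its node if there is one, and its center otherwise. Let $\mathcal P$ be the set of these nodes.

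**LEMMA 13.** *For $\eta$ small enough in terms of $d$, the following hold.*

(i) *$\mathcal P$ is $\kappa$-thick, with $\kappa$ depending only on $d$. It has $O(N\eta^{-2d}(\ln\Lambda+\eta^{-1}))$ nodes, and the logarithm of its spread is $O(\ln\Lambda+\eta^{-1})$.*

(ii) *There is a linear map $u\mapsto\tilde u$, from fields on $\mathcal P$ to fields on $\mathbf R^d$, such that $\tilde u=u$ on $\mathcal T$ and all strains of $\tilde u$ have absolute value at most $(1+O(\eta\ln(1/\eta)))\|u\|_{\mathcal P}$.*

*Proof.* (i) Cells on which $b$ is comparable to $2^j$ have side $\gtrsim\eta^22^j$ and lie within $O(2^j)$ of a terminal. This gives the count. The distance from a node $x$ to its nearest neighbor is comparable to $\eta^2b(x)$, which gives the spread.

Let $r$ be as in Definition 8, so that $r\gtrsim\eta^2b(x)$. The intersection of $\mathcal B(x,\kappa r/2)$ with the large cube contains a ball of radius $\gtrsim\min\{\kappa r,\bar r\}$. Cells meeting that ball have side $\lesssim\min\{r+\eta^2\kappa r,\ \eta^2\bar r\}$. These constants depend only on $d$.

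For large $\kappa$ and small $\eta$, the cells are therefore much smaller than the ball. Inscribe a regular simplex in the ball and replace its vertices by the nodes of their cells. The resulting simplex proves thickness.

(ii) Let $\|u\|_{\mathcal P}\le1$ and $\lambda=\ln(1/\eta)$.

*Averaging.* On the cell of a node $x$, let $\hat u$ be the affine interpolant on $\sigma_j(x)$ for the least active level $j$. Then $\hat u(y)$ is an affine combination, with bounded coefficients, of values at nodes within $O(\eta^2b(y))$ of $y$.

For $j\ge0$, let $w_j(x)$ be the average of $\hat u$ over the ball of radius $\tau=\eta2^j$ about $x$. We use it where $2^{j-1}<b(x)<2^{j+1}$ and $|x|<\bar r/4$. Both constructions reproduce affine fields.

Fix such an $x$ and put $h=\eta\tau$. Apply (6.3) on $\mathcal B(x,3\tau)$. After subtracting a rigid motion, nodes $y,y'$ in this ball satisfy

$$|u(y)|\lesssim\tau,\qquad|u(y)-u(y')|\lesssim\lambda(|y-y'|+h).\tag{6.5}$$

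On $\mathcal B(x,2\tau)$ we then have $|\hat u|\lesssim\tau$, and $\hat u$ differs by $O(\lambda h)$ from the value at the node of the same cell.

Consider a chord of $\mathcal B(x,\tau)$ with endpoints $y^\pm$, where $y^+-y^-=\ell v$ and $|v|=1$. We claim that

$$|\langle\hat u(y^+)-\hat u(y^-),v\rangle|\le\ell+O(\lambda h).\tag{6.6}$$

For $\ell\le h$ this follows from (6.5). For $\ell>h$, let $y,y'$ be the nodes of the two cells. Since $|y-y'-\ell v|\lesssim h$,

$$\ell\,|\langle u(y)-u(y'),v\rangle|\le|y-y'|^2+O(\lambda\ell h)\le\ell^2+O(\lambda\ell h),$$

which proves the claim. The left side of (6.6) is unchanged by rigid motions, so the bound holds for the original field.

The field $w_j$ is locally Lipschitz. Almost everywhere, $\langle\partial_vw_j,v\rangle$ is the integral of $\langle\hat u(y^+)-\hat u(y^-),v\rangle$ over the chords parallel to $v$, divided by the volume of the ball. The chord lengths integrate to that volume. So the symmetric gradient of $w_j$ has norm at most $1+O(\lambda\eta)$.

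*Patching.* By the first bound in (6.5), $|w_j-w_{j+1}|\lesssim\eta2^j$ where both are used, and $|w_0-u|\lesssim\eta$ on $\mathcal T$. The functions $\chi_j=(1-|\log_2b-j|)_+$, $j\ge0$, sum to one and have gradients $O(2^{-j})$. Put

$$w(y)=\sum_j\chi_j(y)w_j(y)+\sum_{x\in\mathcal T}(1-2|y-x|)_+\big(u(x)-w_0(x)\big).$$

Then $w=u$ on $\mathcal T$. The symmetric gradient of $w$ has norm at most $1+O(\lambda\eta)$ on the ball $|y|<\bar r/4$. Since the ball is convex, the same bound holds for all strains within it.

*Extension to infinity.* For $1\le i\le k_0$, let $\bar r_i=2^i\Lambda$. Apply Lemma 9 to $w$ on a regular simplex inscribed in $\mathcal B(0,\bar r_i)$, and drop the symmetric part of the interpolant. This gives a rigid motion $\ell_i$, linear in $w$, with $|w-\ell_i|\lesssim\bar r_i$ on $\mathcal B(0,2\bar r_i)$. Define

$$w^{(i)}(y)=\ell_i(y)+\min\{1,(2-|y|/\bar r_i)_+\}\,\big(w(y)-\ell_i(y)\big).$$

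This field equals $u$ on $\mathcal T$. The norm of its symmetric gradient is at most $1+O(\lambda\eta)$ for $|y|<\bar r_i$, is $O(1)$ for $\bar r_i<|y|<2\bar r_i$, and is zero farther out. The $k_0$ annuli are disjoint. Hence the average $\tilde u$ of the $w^{(i)}$ has strains at most $1+O(\lambda\eta)+O(1/k_0)$. Every step is linear in $u$. ∎

### 6.5. Applying the algorithm.

**THEOREM 14.** *Fix $d\ge2$. Let $\mathcal T\subset\mathbf R^d$ have $N$ points and spread $\Lambda$. Let $\mathcal S\subset\mathcal T$ be supports on which no nonzero rigid motion vanishes, and let the loads $Q$ act on $\mathcal T\setminus\mathcal S$. Consider either of the following classes of trusses of volume one:*

(a) *all trusses with joints in $\mathcal T$, provided that $\mathcal T$ is $\kappa$-thick for a fixed $\kappa$;*

(b) *all finite trusses whose joints are the points of $\mathcal T$ and any further unloaded, unsupported points of $\mathbf R^d$, with no thickness assumption.*

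*With probability at least $1-\gamma$, one can compute a truss in the class whose value $\varphi$ is at most $1+\delta$ times the infimum over the class, in*

$$\big(N+\operatorname{nnz}(Q)\big)\cdot\operatorname{poly}\Big(\frac1\delta,\ \ln\frac{\Lambda\,(N+\operatorname{nnz}(Q))}{\gamma}\Big)$$

*operations. The truss has $N\operatorname{poly}(1/\delta,\ln2\Lambda)$ bars. The polynomials depend only on $d$ and, in case* (a), *on $\kappa$.*

*Proof.* In case (a), let $\mathcal P=\mathcal T$ and use the bars $E_0\cup E(\delta)$. By Lemma 11 and Lemma 10 with $F=I$, this restriction raises the optimal value by a factor of at most $(1+\delta)^2$. Proposition 12 supplies a rounding of quality $O(L^3)$ and size $N\operatorname{poly}(L,1/\delta)$. Apply Theorem 7.

In case (b), construct $\mathcal P$ as in Section 6.4, with $\eta$ a small constant multiple of $\delta^2$. Let a competing truss have joints $\mathcal P'\supseteq\mathcal T$. The map $Fu=\tilde u|_{\mathcal P'}$ preserves the values on $\mathcal T$, so it respects the supports and satisfies $F^TQ'=Q$. By Lemmas 13 and 10, the optimum on $\mathcal P$ is at most $(1+\delta)^2$ times the value of the competitor. Now apply case (a) to $\mathcal P$.

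In both cases, dividing $\delta$ by a constant gives the stated accuracy. ∎

The same construction shows that the hard linear systems of [13] can be avoided at a small cost in material.

**COROLLARY 15.** *Fix $d\ge2$. Consider any truss with $N$ joints of spread $\Lambda$, with $m$ bars, and with supports that prevent rigid motion. Put $S_1=(m+N)\ln^{O(1)}(2\Lambda)$. In $O(S_1)$ operations one can add joints and bars and thicken existing bars, increasing the volume by a factor of at most $1+3\delta$, so that the following holds. The stiffness equations of the new truss can be solved for any load, to relative error $\beta\le1/2$ in the energy norm, in $O(S_1\delta^{-1}\ln(1/\beta))$ operations.*

*Proof.* Enlarge the joint set by Lemma 13(i), with constant $\eta$. Add the bars of $E_0\cup E(1/3)$ with volume zero. Apply Proposition 12, Lemma 3 and Lemma 2. ∎

## 7. Complexity comparison.

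Table 1 concerns a square grid with $N$ nodes and $\Theta(N^2)$ candidate bars, as in the square test problems of [19]. Logarithmic factors are omitted.

TABLE 1. *Arithmetic cost on a square grid.*

| Method | Loads | Operations |
|---|---|---|
| Ellipsoidal rounding and smoothing [16, 19] | one load | $N^{5/2}/\delta$, after rounding |
| Dense interior-point methods [2, 6] | as in $(P)$ | at least $N^2$ per iteration |
| Theorem 14 | as in $(P)$ | $(N+\operatorname{nnz}(Q))\operatorname{poly}(1/\delta)$ |

The gain is in the dependence on the size of the structure and on the number of loads. The polynomial in $1/\delta$ has high degree, so our dependence on accuracy is worse than that of the other methods, and we make no claim about practical speed. The model has no obstacles, bounds on individual bars, self-weight or buckling constraints. Theorem 14 does not cover a node set that is not thick when new joints are forbidden.
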